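# Matched backward sampling: conditional sequential Monte Carlo of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of conditional sequential Monte Carlo with $N$ particles returns a trajectory which depends on the current one at order $1/N$. The Metropolized backward passes of Corenflos (2026) reduce this dependence, and one of them removes it when the states are independent and unobserved. We ask how far a backward pass can reduce it in general. We show that these passes remain of order $1/N$, even without observations, but that every order can be reached. Our rule draws $2k$ backward trajectories from the usual particles, cuts them into blocks, and selects one on each block according to the graph of their collisions. It is reversible for every $N$ and evaluates no additional potential. Under strong mixing, one iteration from any trajectory of length $T$ is within $CT/N^k$ of the smoothing distribution in total variation, and all lag-one autocorrelations are at most $C(\log N)^2/N^k$, uniformly in $T$. The exponent $k$ is optimal among the rules which recombine $2k$ backward draws without using the weights.

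**Key words and phrases:** Backward sampling, independence polynomial, mixing time, particle Gibbs, perfect sampling, state-space model.

## 1. Introduction

### 1.1 Particle Gibbs as an approximation of perfect sampling

Conditional sequential Monte Carlo (CSMC; Andrieu, Doucet and Holenstein, 2010) updates a trajectory of length $T$ in two stages. A forward pass generates $N$ particles per time step, one of which is held at the current trajectory, called the *reference*. A backward pass then assembles a new trajectory from the particles, usually by ancestral tracing or by backward sampling (BS; Whiteley, 2010).

The update stands in for an exact draw from the smoothing distribution. Under strong mixing, the total variation error of one iteration is at most of order $T/N$ (Andrieu, Lee and Vihola, 2018; Lindsten, Douc and Moulines, 2015; Karjalainen et al., 2026). This order is attained: for independent, unobserved states, BS returns the reference state with probability $1/N$ at each time.

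### 1.2 Forced moves and their limits

Corenflos (2026) replaced the backward draws by Markov kernels started from the indices of the reference. The resulting Metropolized backward sampling (M-BS) and its coupled variant (CM-BS) steer the output away from the reference. For independent, unobserved states, CM-BS is a perfect sampler.

This raises the question studied here: *in a general model, how close to a perfect sampler can CSMC be brought by changing only its backward pass?* Avoiding the reference is not enough. The reference also has offspring and enters the normalization of the weights, and both effects are of order $1/N$.

### 1.3 Contributions

For each $k\ge1$, we define *matched backward sampling of order $k$*, which uses $2k$ backward draws and is reversible for every model and every $N\geq 2$ (Proposition 1). The six rules compared by Corenflos (2026) keep an autocorrelation of order at least $1/N$, even without observations (Proposition 2). By contrast, under strong mixing and for $N$ above a threshold independent of $T$, the kernel $P_k$ of our rule satisfies

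$$P_k(x,\cdot)\ge \exp(-CT/N^k)\,\pi,\qquad \|P_k^n(x,\cdot)-\pi\|_{\rm TV}\le T\Bigl\{\frac{C(\log N)^2}{N^k}\Bigr\}^n$$

for every reference $x$, where $\pi$ is the target (Theorems 1 and 2). Thus, for any $a>0$, a single forward pass with $T^a$ particles suffices for an asymptotically exact draw of the whole trajectory. Proposition 3 gives a lower bound with the same exponent. The proofs are in the appendices.

### 1.4 Related work

Del Moral, Kohn and Patras (2014) expand the particle Gibbs kernel in powers of $1/N$, starting at first order. For BS, Karjalainen et al. (2026, Theorem 1) prove a bound of the same form as our second one, with rate $C(\log N)^2/\sqrt N$. The example of Section 1.1 shows that no analysis of BS can give a rate below $1/N$. Several backward trajectories have been used to reduce the variance of estimators (Olsson and Rydén, 2011), but we know of no earlier selection rule which improves the order of the kernel in general models.

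Several of our tools have precedents. The filter with two frozen trajectories is due to Andrieu, Lee and Vihola (2018). The second identity of Lemma 3 is a conditional, multi-path form of the unbiasedness of sums over disjoint paths (Lee and Whiteley, 2018; Janati El Idrissi, Le Corff and Petetin, 2022, Proposition 4.3). Our cuts adapt the cluster moves of Swendsen and Wang (1987) and Houdayer (2001). Extrapolation in the number of copies is the replica trick (Edwards and Anderson, 1975). We control it through a zero-free disc, in the spirit of Barvinok (2016).

## 2. Backward sampling and matching

### 2.1 Feynman–Kac models and conditional SMC

Let $\mathsf X$ be a standard Borel space with a $\sigma$-finite measure $\mathrm dx$, and write $[T]=\{1,\dots,T\}$. An initial density $m_1$, transition densities $m_t$ and positive potentials $g_t$ define the target

$$\pi(x)=\frac1Z\,m_1(x_1)g_1(x_1)\prod_{t=2}^Tm_t(x_{t-1},x_t)g_t(x_t),\qquad x=x_{1:T}\in\mathsf X^T,$$

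with $0<Z<\infty$. The particles at time $t$ are $\mathbf x_t=(x_t^1,\dots,x_t^N)$, and $\mathbf x=\mathbf x_{1:T}$. Set

$$\hat g_t=\frac1N\sum_{n=1}^Ng_t(x_t^n),\qquad W_t^n=\frac{g_t(x_t^n)}{N\hat g_t},\qquad \hat Z=\prod_{t=1}^T\hat g_t .$$

We use multinomial resampling and sum out the ancestor indices. New particles are then drawn from $q_1=m_1$ and $q_{t+1}=\sum_nW_t^n\,m_{t+1}(x_t^n,\cdot)$.

A *path* is an element $b$ of $[N]^T$, and its trajectory is $\mathbf x^b=(x_t^{b_t})_{t\in[T]}$. Two paths are *disjoint* if they differ at every time. BS draws $b_T\sim W_T$ and then $b_t\sim B_t(\cdot\mid b_{t+1})$, where

$$B_t(i\mid j)=\frac{W_t^i\,m_{t+1}(x_t^i,x_{t+1}^j)}{q_{t+1}(x_{t+1}^j)}.$$

The law of this path is

$$\mu(b)=\frac{Z}{\hat Z}\,\frac{\pi(\mathbf x^b)}{N^T\prod_tq_t(x_t^{b_t})}.\tag{1}$$

Our rule uses paths $b^0,\dots,b^{2k}$, whose superscripts we call *labels*, and a Markov kernel $\Theta_G$ on the labels, defined in Section 2.2.

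**Algorithm 1** (CSMC with matched backward sampling of order $k$). Given a reference $x$ with $\pi(x)>0$:

(a) Draw $b^0$ uniformly on $[N]^T$. For $t=1,\dots,T$, set $x_t^{b^0_t}=x_t$ and draw the other particles independently from $q_t$.

(b) Draw $b^1,\dots,b^{2k}$ independently from $\mu$.

(c) Independently for $t\in[T-1]$, place a *cut* at $t$, that is, between $t$ and $t+1$, with probability

$$\kappa_t=\prod_{r=0}^{2k}\frac{\min_{0\le r'\le 2k}\,m_{t+1}\bigl(x_t^{b_t^{r'}},x_{t+1}^{b_{t+1}^r}\bigr)}{m_{t+1}\bigl(x_t^{b_t^r},x_{t+1}^{b_{t+1}^r}\bigr)}.$$

The cuts divide $[T]$ into intervals, called *blocks*.

(d) For each block $I$, form the *collision graph* $G_I$ on $\{0,\dots,2k\}$, in which $r\ne r'$ are adjacent if $b_t^r=b_t^{r'}$ for some $t\in I$. Draw $r_I\sim\Theta_{G_I}(0,\cdot)$, independently across blocks, and set $l_t=b_t^{r_I}$ for $t\in I$.

(e) Return $\tilde x=\mathbf x^l$.

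We denote this Markov kernel by $P_k$. Step (a) is the ordinary forward pass, and step (b) costs $O(kNT)$. Steps (c) and (d) have a cost per time step which depends on $k$ but not on $N$.

### 2.2 The matching kernel

The *rank* $\operatorname{rk}G$ of a graph is its number of vertices minus its number of connected components. A set of vertices is *independent* if it contains no edge.

Let $G$ be a graph on $\{0,\dots,2k\}$. Set $\Theta_G(r,r)=0$ and, for $r\ne r'$,

$$\Theta_G(r,r')=\begin{cases}\displaystyle\sum_J\frac{(-1)^{|J|}}{|J|+1}&\text{if }\operatorname{rk}G<k,\\[3mm] 1/(2k)&\text{otherwise.}\end{cases}\tag{2}$$

The sum is over the sets $J\subseteq\{0,\dots,2k\}\setminus\{r,r'\}$ for which $J\cup\{r,r'\}$ is independent. In particular, if $\operatorname{rk}G<k$, then $\Theta_G$ never moves along an edge.

**Lemma 1.** *The matrix $\Theta_G$ is a symmetric Markov kernel. Let $w_G$ be the polynomial of degree at most $2k$ such that*

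- *$w_G(-1)=2k\,\Theta_G(0,1)$;*
- *for $j=0,\dots,2k-1$, $w_G(j)$ is the proportion of the $j$-element sets $J\subseteq\{2,\dots,2k\}$ for which $J\cup\{0,1\}$ is independent.*

*Then $w_G$ has degree at most $2\operatorname{rk}G$. In particular, $w_G=1$ if $G$ has no edge.*

The lemma explains (2). We take the probability that the paths $0$ and $1$, together with $j$ randomly chosen others, are free of collisions, and extrapolate it to $j=-1$. The delicate point is that the extrapolated value is nonnegative whenever $\operatorname{rk}G<k$.

For $k=1$, the kernel is always uniform on the other labels, and Algorithm 1 is equivalent to BS. For $k=2$, it is uniform unless $G$ has exactly one edge. If that edge contains $0$, each of the three labels outside it is chosen with probability $1/3$. If it does not, each of its ends is chosen with probability $1/3$ and each of the two remaining labels with probability $1/6$. The rule thus favours paths which collide with one another.

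## 3. Validity

For paths $b,l$ and $z\in\mathbb C$, let

$$\Psi_{b,l}(z)=\mathbb E\Bigl\{\prod_Iw_{G_I}(z)\Bigm|\mathbf x,\ b^0=b,\ b^1=l\Bigr\},$$

where the expectation is over $b^2,\dots,b^{2k}$ and the cuts.

**Lemma 2.**

(i) *If $x\sim\pi$, then $b^0\sim\mu$ given $\mathbf x$.*

(ii) *Fix $\mathbf x$, and let $b^0,\dots,b^{2k}$ be independent with law $\mu$. Their law given the cuts is invariant under any permutation of the labels within a single block.*

(iii) *Given $\mathbf x$ and $b^0=b$, Algorithm 1 selects the path $l$ with probability $\mu(l)\Psi_{b,l}(-1)$.*

Part (i) is standard (Andrieu, Doucet and Holenstein, 2010; Chopin and Singh, 2015). Part (ii) is the purpose of the cuts: it allows a separate choice on each block.

**Proposition 1.** *For every $k\ge1$ and $N\ge2$, the kernel $P_k$ is reversible with respect to $\pi$.*

## 4. Comparison with perfect sampling

For a $\pi$-invariant kernel $P$, let $\|P\|_0$ be its norm on the centred functions of $L^2(\pi)$. For a reversible kernel, this is the supremum of the absolute lag-one autocorrelations.

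### 4.1 The first-order barrier

All six rules of Corenflos (2026), including BS, M-BS and CM-BS, draw the last index from a kernel $K_T(b^0_T,\cdot)$ which depends on the particles only through $W_T$.

**Proposition 2.** *Let $T\ge2$, let the potentials be constant, and let $P$ be a $\pi$-invariant CSMC kernel whose last index is drawn in this way. For every bounded $\varphi$ with $\operatorname{var}_\pi\varphi(x_T)>0$,*

$$\|P\|_0^2\ge\frac1{N^2}\,\frac{\mathbb E_\pi\operatorname{var}_\pi\{(m_T\varphi)(x_{T-1})\mid x_{1:T-2}\}}{\operatorname{var}_\pi\varphi(x_T)},$$

*where $(m_T\varphi)(u)=\int m_T(u,y)\varphi(y)\,\mathrm dy$.*

The absence of observations therefore does not by itself make CM-BS a perfect sampler. The independence across time assumed in Corenflos (2026, Section 4.3) cannot be dropped. Algorithm 1 escapes Proposition 2 because it chooses $l_T$ after seeing the earlier collisions in the last block.

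### 4.2 The accuracy of one iteration

Up to normalization, the following condition is that of Karjalainen et al. (2026).

**Assumption A.** The measure $\mathrm dx$ is a probability measure, and there is $\varepsilon\in(0,1)$ such that all the functions $m_t$ and $g_t$ take values in $[\varepsilon,1/\varepsilon]$.

**Theorem 1.** *Under Assumption A, there are $C$ and $N_0$, depending only on $\varepsilon$ and $k$, such that, for all $N\ge N_0$, $T\ge1$ and $x\in\mathsf X^T$,*

$$P_k(x,\cdot)\ge\exp(-CT/N^k)\,\pi.$$

*In particular, $\|P_k(x,\cdot)-\pi\|_{\rm TV}\le CT/N^k$.*

The proof rests on two lemmas. Let $\mathbf 1$ and $\mathbf 2$ be the constant paths. Let $\mathbb E_{x,y}$ refer to the forward pass in which $\mathbf x^{\mathbf 1}=x$ and $\mathbf x^{\mathbf 2}=y$ are both frozen, and define the entire function

$$F_{x,y}(z)=\mathbb E_{x,y}\bigl\{(\hat Z/Z)^z\,\Psi_{\mathbf 1,\mathbf 2}(z)\bigr\}.$$

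**Lemma 3.** *Let Assumption A hold and let $N>2k$. The law of the output from the reference $x$, restricted to the event that $l$ and $b^0$ are disjoint, is $(1-1/N)^TF_{x,y}(-1)\,\pi(\mathrm dy)$. Moreover,*

$$F_{x,y}(j)=\prod_{i=2}^{j+1}(1-i/N)^T,\qquad j=0,\dots,2k-1.$$

**Lemma 4.** *Under Assumption A, there are $\delta>0$ and $N_0$, depending only on $\varepsilon$ and $k$, with the following property. For $N\ge N_0$ and all $T,x,y$, the function $F_{x,y}$ has an analytic logarithm on the disc $|z|<\delta\sqrt N$, which is real on the real axis and bounded in modulus by $T+1$.*

The density of the output is thus the value at $-1$ of a function whose values at $2k$ nearby points depend neither on the model nor on $(x,y)$. This function varies on the scale $\sqrt N$, so each of these points gains a factor $N^{-1/2}$.

### 4.3 Long time horizons

Theorem 1 is informative when $T\ll N^k$. The next result holds for all horizons.

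**Theorem 2.** *Under Assumption A, there are $C$ and $N_0$, depending only on $\varepsilon$ and $k$, such that, for all $N\ge N_0$, $T\ge1$ and $x\in\mathsf X^T$:*

(i) *$\mathbb P(l_t=b_t^0)\le C/N^k$ for every $t\in[T]$;*

(ii) *with $\beta_N=C(\log N)^2/N^k$, $\|P_k^n(x,\cdot)-\pi\|_{\rm TV}\le T\beta_N^n$ for every $n\ge1$;*

(iii) *$\|P_k\|_0\le\beta_N$.*

By (iii), once $\beta_N<1$, the asymptotic variance of every square-integrable function of the trajectory is at most $(1+\beta_N)/(1-\beta_N)$ times its value under independent sampling, whatever $T$.

### 4.4 Optimality of the exponent

We say that a rule *recombines $2k$ backward draws* if it runs steps (a) and (b) of Algorithm 1 and then selects $l_t\in\{b_t^0,\dots,b_t^{2k}\}$ for each $t$, subject to two conditions. The selection probabilities depend only on the paths and on the transition densities between particles. And, whatever the weights, $l\sim\mu$ when $b^0\sim\mu$. Algorithm 1 is such a rule.

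**Proposition 3.** *Let $\mathsf X=[0,1]$ with Lebesgue measure and $m_t=g_t=1$. The kernel $P$ of any rule which recombines $2k$ backward draws satisfies, for every $x$,*

$$\|P(x,\cdot)-\pi\|_{\rm TV}\ge\frac{1-\exp(-T/N^k)}{2k+1},\qquad \|P\|_0\ge\frac1{(2k+1)N^k}.$$

Within this class, Theorem 1 is sharp in both $T$ and $N$, and Theorem 2 is sharp up to the logarithms.

## 5. Illustration

We give two computations for $k=2$.

The first shows the cancellation when $T=1$, under Assumption A. A single collision gives $w_G(-1)=4/3$ if it joins $0$ or $1$ to one of the three other labels, and $w_G(-1)=2/3$ if it joins two of those three. Hence

$$\Psi_{\mathbf 1,\mathbf 2}(-1)=1+W_1^1+W_1^2-\sum_i(W_1^i)^2+O(N^{-2}).$$

Let $v=g_1/Z$ and $\Delta=v(x)+v(y)-\int m_1v^2$. Away from the reference, BS has density $1-\Delta/N+O(N^{-2})$ with respect to $\pi$. The factor above has expectation $1+\Delta/N+O(N^{-2})$, so the first-order terms cancel.

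The second concerns the model of Proposition 3, in which every time step is a block. The index of the reference can be kept only if the five indices take at most three values, and the label is then chosen uniformly. Therefore

$$\mathbb P(l_t=b_t^0)=\frac1N\Bigl\{1-\frac{(N-1)(N-2)(N-3)}{N^3}\Bigr\}=\frac{6N^2-11N+6}{N^4}.$$

For $N=8$, $32$ and $128$, this is $0.074$, $0.0055$ and $0.00036$, against $0.125$, $0.031$ and $0.0078$ for BS. CM-BS is exact in this particular model, but by Proposition 2 it can fall back to first order once the states are dependent.

## 6. Discussion

The order $1/N$ of CSMC is a property of the usual selection rules. The same particles support a reversible update of any order, and the rule needs no knowledge of the mixing constant $\varepsilon$.

The gain is relevant when the forward pass dominates the cost, for instance when the potentials are expensive, or when many particles can be propagated in parallel. We do not claim a smaller total number of operations than many iterations of BS with few particles. Nor do we claim that $P_k$ dominates BS for small $N$, the regime for which M-BS and CM-BS were designed. Our constants grow quickly with $k$, partly because cuts become rare, and we have not studied the method numerically.

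It remains open whether the logarithms in Theorem 2 can be removed, whether $2k-1$ draws suffice for order $k$, and how far Assumption A can be weakened.

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72** 269–342.

Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24** 842–872.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., Kohn, R. and Patras, F. (2014). On particle Gibbs Markov chain Monte Carlo models. arXiv:1404.5733.

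Edwards, S. F. and Anderson, P. W. (1975). Theory of spin glasses. *J. Phys. F* **5** 965–974.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser.

Houdayer, J. (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B* **22** 479–484.

Janati El Idrissi, Y., Le Corff, S. and Petetin, Y. (2022). Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach. arXiv:2204.01401.

Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2026). Mixing time of the conditional backward sampling particle filter. *J. R. Stat. Soc. B* **88** 1087–1106. arXiv:2312.17572.

Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105** 609–625.

Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Stat.* **42** 775–797.

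Olsson, J. and Rydén, T. (2011). Rao-Blackwellization of particle Markov chain Monte Carlo methods using forward filtering backward sampling. *IEEE Trans. Signal Process.* **59** 4606–4619.

Swendsen, R. H. and Wang, J.-S. (1987). Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.* **58** 86–88.

Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. B* **72** 306–307.

## Appendix A: Proofs

The proofs follow the order of the text, except that Lemma 4 and Theorem 2 are proved in Appendix B. Algorithm 1 commutes with relabelling the particles at each time. When the reference is fixed, we may therefore take $b^0=\mathbf 1$.

**Proof of Lemma 1.** All claims are immediate if $\operatorname{rk}G\ge k$, and symmetry is clear from (2). Let $\operatorname{rk}G<k$. Then $G$ has at most $2\operatorname{rk}G\le2k-2$ non-isolated vertices, and hence at least three isolated ones.

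*Row sums.* Consider the sets $J'\not\ni r$ such that $J'\cup\{r\}$ is independent. A nonempty such set can be written as $J\cup\{r'\}$, with $r'\notin J$, in $|J'|$ ways. Hence

$$\sum_{r'}\Theta_G(r,r')=1-\sum_{J'}(-1)^{|J'|}.$$

The last sum vanishes, because adding or removing a fixed isolated vertex other than $r$ reverses the sign.

*Degree.* The indicator that $J\cup\{0,1\}$ is independent depends only on the non-isolated vertices in $J$. By Möbius inversion, it equals $\sum_Sa_S\mathbb 1\{S\subseteq J\}$, where the sum is over the sets $S$ of non-isolated vertices in $\{2,\dots,2k\}$. The polynomial

$$\sum_Sa_S\binom z{|S|}\Big/\binom{2k-1}{|S|}$$

has degree at most $2\operatorname{rk}G$ and takes the required values at $0,\dots,2k-1$. It also takes the required value at $-1$, because $\binom{-1}{|S|}=(-1)^{|S|}$ and

$$\sum_{J\supseteq S}\frac{(-1)^{|J|}}{|J|+1}=\int_0^1(-u)^{|S|}(1-u)^{2k-1-|S|}\,\mathrm du=\frac{(-1)^{|S|}}{2k\binom{2k-1}{|S|}}.$$

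It is therefore $w_G$.

*Nonnegativity.* Let $r\ne r'$ be nonadjacent, and obtain $H$ from $G$ by deleting $r$, $r'$ and their neighbours. Then

$$\Theta_G(r,r')=\int_0^1\sum_{J\text{ independent in }H}(-u)^{|J|}\,\mathrm du.$$

Since $G$ has at least $k+2$ components, $H$ has at least $k$. Also $\operatorname{rk}H\le\operatorname{rk}G<k$.

Suppose that $H$ has $d$ isolated vertices and $p$ other components. Choose one edge in each of these $p$ components, and let $D$ be the set of their remaining vertices. Then $|D|+p=\operatorname{rk}H<k\le d+p$, so that $|D|\le d-1$.

For an independent set $J\subseteq D$, let $n_i(J)\in\{0,1,2\}$ count the ends of the $i$th chosen edge which have no neighbour in $J$. Put

$$\phi_J(u)=\prod_{i=1}^p\{1-n_i(J)u\},\qquad M_j(\phi)=\int_0^1u^j(1-u)^d\phi(u)\,\mathrm du.$$

Summing first over the vertices outside $D$ gives

$$\Theta_G(r,r')=\sum_{j\ge0}(-1)^jS_j,\qquad S_j=\sum_{J\subseteq D\text{ independent},\ |J|=j}M_j(\phi_J).$$

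It suffices to show that $S_0\ge S_1\ge\dots\ge0$.

Let $\mathcal P$ be the set of polynomials in $1-2u$ with nonnegative coefficients. It contains $1$, $1-u$ and $1-2u$, and it is closed under products and under $\phi\mapsto-\phi'$. The symmetry $u\mapsto1-u$ shows that $\int_0^1\{u(1-u)\}^j\phi\,\mathrm du\ge0$ for $\phi\in\mathcal P$. Consequently,

$$\int_0^1u^j(1-u)^{j'}\phi(u)\,\mathrm du\ge0\qquad\text{for integers }0\le j\le j'\text{ and }\phi\in\mathcal P.\tag{3}$$

In particular, $S_j\ge0$.

Now let $J\cup\{v\}\subseteq D$ be independent, with $v\notin J$ and $|J|=j$, so that $j+2\le d$. Adding $v$ affects only one component. Thus $\phi_J=(1-nu)\psi$ and $\phi_{J\cup\{v\}}=(1-n'u)\psi$ for some $\psi\in\mathcal P$ and $n,n'\in\{0,1,2\}$. We claim that

$$(j+1)M_j(\phi_J)\ge(j+1)M_j\{(1-2u)\psi\}\ge(d-j)M_{j+1}(\psi)\ge(d-j)M_{j+1}(\phi_{J\cup\{v\}}).$$

The outer inequalities hold because $M_{j+1}(\psi)$ and $M_{j+2}(\psi)$ are nonnegative by (3). The difference between the two middle terms is

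$$\int_0^1\{u^{j+1}(1-u)^{d+1}\}'\,\psi\,\mathrm du=\int_0^1u^{j+1}(1-u)^{d+1}(-\psi')\,\mathrm du,$$

which is also nonnegative by (3).

Each $J$ has fewer than $d-j$ extensions $J\cup\{v\}$, and each independent set of size $j+1$ arises from $j+1$ pairs $(J,v)$. Summing the claim over these pairs gives $S_j\ge S_{j+1}$. ∎

**Proof of Lemma 2.** (i) By (1), the joint density of $(\mathbf x,b^0)$ at $b^0=b$ is

$$N^{-T}\pi(\mathbf x^b)\prod_t\prod_{n\ne b_t}q_t(x_t^n)=\mu(b)\,\frac{\hat Z}Z\prod_{t,n}q_t(x_t^n).$$

(ii) Write $\Pi_t$ for the product over $r$ of the denominators in $\kappa_t$. The joint probability of the paths and the cuts is a product of three kinds of factors:

- for each $t$, a symmetric function of $(b_t^0,\dots,b_t^{2k})$;
- for each $t<T$ without a cut, $(1-\kappa_t)\Pi_t$, which is invariant when the same permutation is applied at times $t$ and $t+1$;
- for each $t$ with a cut, $\kappa_t\Pi_t$, which is invariant under separate permutations at times $t$ and $t+1$.

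A permutation within one block preserves all these factors.

(iii) Fix the cuts. By (ii), and because $\Theta_G$ commutes with relabelling, the probability that $b^0=b$, that given labels $(r_I)$ are selected, and that the output is $l$ is unchanged when every $r_I$ is replaced by $1$. Summing over the $2k$ choices of each $r_I$ produces the weight $\prod_I2k\,\Theta_{G_I}(0,1)=\prod_Iw_{G_I}(-1)$ on the event $\{b^0=b,b^1=l\}$. ∎

**Proof of Proposition 1.** Let $x\sim\pi$. By Lemma 2, the pair $(b^0,l)$ has law $\mu(b)\mu(l)\Psi_{b,l}(-1)$ given $\mathbf x$. Exchanging the labels $0$ and $1$ changes neither the cut probabilities nor, by symmetry, $\Theta_{G_I}(0,1)$. This law is therefore symmetric, and so is the law of $(x,\tilde x)$. ∎

**Proof of Proposition 2.** The weights are uniform, so $K_T$ is a fixed matrix and $p=\mathbb P(l_T=b_T^0)$ does not depend on the particles. When $l_T\ne b_T^0$, the state $\tilde x_T$ is a draw from $q_T=N^{-1}\sum_nm_T(x_{T-1}^n,\cdot)$. One particle in this sum is $x_{T-1}$, and the law of the others depends on the reference only through $x_{1:T-2}$.

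Under $\pi$, $x_T\sim m_T(x_{T-1},\cdot)$ given $x_{1:T-1}$. Hence, for $h(x)=\varphi(x_T)$ and some function $\psi$,

$$\mathbb E_\pi(Ph\mid x_{1:T-1})=\Bigl(p+\frac{1-p}N\Bigr)(m_T\varphi)(x_{T-1})+\psi(x_{1:T-2}).$$

The coefficient is at least $1/N$. The variance of $Ph$ is at least the expected conditional variance of this expression given $x_{1:T-2}$, which proves the claim. ∎

**Proof of Lemma 3.** There are $(N-1)^T$ paths disjoint from $\mathbf 1$, and they contribute equally to the law of the output. By Lemma 2(iii), the path $\mathbf 2$ is selected with probability $\mu(\mathbf 2)\Psi_{\mathbf 1,\mathbf 2}(-1)$. The denominator $\prod_tq_t(x_t^2)$ in (1) cancels the sampling densities of the particles $x_t^2$. What remains is $N^{-T}F_{x,y}(-1)\pi(\mathrm dy)$, which gives the first claim.

Next, $w_G(j)$ is the average, over permutations of the labels $2,\dots,2k$, of the indicator that $\{0,\dots,j+1\}$ is independent. By Lemma 2(ii), each $w_{G_I}(j)$ may be replaced by this indicator inside $\Psi_{\mathbf 1,\mathbf 2}(j)$. Thus $\Psi_{\mathbf 1,\mathbf 2}(j)$ is the probability that $\mathbf 1,\mathbf 2,b^2,\dots,b^{j+1}$ are pairwise disjoint. By (1),

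$$(\hat Z/Z)^j\,\Psi_{\mathbf 1,\mathbf 2}(j)=N^{-jT}\sum_{b^2,\dots,b^{j+1}}\ \prod_{r=2}^{j+1}\frac{\pi(\mathbf x^{b^r})}{\prod_tq_t(x_t^{b_t^r})},$$

where the sum is over the $\prod_{i=2}^{j+1}(N-i)^T$ such families of paths.

Each product has expectation one under $\mathbb E_{x,y}$. Indeed, its denominators cancel the sampling densities of distinct unfrozen particles. The other unfrozen particles integrate to one, from time $T$ down to time $1$. The selected particles are then left with the density $\pi^{\otimes j}$. ∎

**Proof of Theorem 1.** Let $f$ be analytic and bounded by $M$ on $|z|<\delta\sqrt N$, where $\delta\sqrt N\ge4k$. A finite difference of order $2k$ is an average of the derivative of order $2k$. Cauchy's estimate therefore gives

$$\Bigl|\sum_{i=0}^{2k}(-1)^i\binom{2k}if(i-1)\Bigr|\le\sup_{[-1,2k-1]}|f^{(2k)}|\le(2k)!\,M\Bigl(\frac2{\delta\sqrt N}\Bigr)^{2k}.\tag{4}$$

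Apply this to $f=\log F_{x,y}+T\log(1-1/N)$, for which Lemma 4 allows $M=3T$.

Let $a_j=\sum_{i=1}^{j+1}\log(1-i/N)$, with $a_{-1}=0$. By Lemma 3, $f(j)=Ta_j$ for $j=0,\dots,2k-1$. The sum in (4) thus equals $f(-1)$ plus $T$ times the difference of order $2k$ of $(a_j)$. The latter is a difference of order $2k-1$ of $i\mapsto\log(1-i/N)$, so it is $O(N^{1-2k})=O(N^{-k})$.

Hence $|f(-1)|\le CT/N^k$ for all $x$ and $y$. The first part of Lemma 3 concludes the proof. ∎

**Proof of Proposition 3.** Keep $m_t=1$, but first allow arbitrary positive weights, so that $\mu=W_1\otimes\dots\otimes W_T$. Let $n_t^i$ be the number of labels $r$ with $b_t^r=i$, and let $\mathbf n$ collect these counts.

Given $\mathbf n$, the law of $(b^0,\dots,b^{2k},l)$ does not depend on the weights. The function $\mathbb P(l_t=i\mid\mathbf n)-n_t^i/(2k+1)$ has mean zero for all weights, so it vanishes by completeness of the product multinomial family. Hence both $\{l_t=i\}$ and $\{b_t^0=i\}$ have conditional probability $n_t^i/(2k+1)$. It follows that

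$$\mathbb P(l_t=b_t^0\mid\mathbf n)\ge\frac1{2k+1}\qquad\text{on the event }\{\max_in_t^i\ge k+1\}.$$

Now take $g_t=1$. These events are independent over $t$, and each has probability at least $N^{-k}$. The first bound follows because $\pi\{y:y_t=x_t\text{ for some }t\}=0$.

In this model, the indices are independent of the reference and of the freshly drawn particles. Every centred function of $x_t$ is therefore an eigenfunction of $P$ with eigenvalue $\mathbb P(l_t=b_t^0)$. This gives the second bound. ∎

## Appendix B: Estimates uniform in the time horizon

Assumption A holds throughout. The constants $C<\infty$ and $\gamma\in(0,1)$ depend only on $\varepsilon$ and $k$ and may change from line to line. We use the bounds

$$W_T^i,\ B_t(i\mid j)\le\frac{\varepsilon^{-4}}N,\qquad B_t(i\mid j)\ge\varepsilon^2W_t^i,\qquad\kappa_t\ge\varepsilon^{4k+2}.\tag{5}$$

### B.1 The forward chain

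For a probability density $\eta$, let

$$\Phi_{t+1}(\eta)=\frac{\int\eta(u)g_t(u)m_{t+1}(u,\cdot)\,\mathrm du}{\int\eta(u)g_t(u)\,\mathrm du},\qquad \Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1}.$$

Set $\eta_t=\Phi_{1,t}(m_1)$, $\bar g_t=\int\eta_tg_t$ and $\xi_t=\log(\hat g_t/\bar g_t)$. Then $\hat Z/Z=\exp(\sum_t\xi_t)$.

We use the classical stability of the filter under Assumption A (Del Moral, 2004, Section 4.3):

$$\|\Phi_{s,t}(\eta)-\Phi_{s,t}(\eta')\|_1\le C\gamma^{t-s}\|\eta-\eta'\|_1.$$

Since $\|\Phi_t(\eta)-\Phi_t(\eta')\|_\infty\le C\|\eta-\eta'\|_1$ and $\mathrm dx$ is a probability measure, it follows that

$$\|\Phi_{s,t}(\eta)-\Phi_{s,t}(\eta')\|_2\le C\gamma^{t-s}\|\eta-\eta'\|_2.\tag{6}$$

With one or two frozen trajectories, $(\mathbf x_t)$ is a Markov chain on $\mathsf X^N$. We add times $0$ and $T+1$, at which it takes a single value and $\xi_t=0$.

**Lemma 5.** *There are bounded functions $V_t\ge1$, which do not depend on the frozen trajectories, with $V_0=V_{T+1}=1$, and constants $c,C_1>0$ depending only on $\varepsilon$, such that*

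$$\mathbb E\{\exp(c\sqrt N|\xi_{t+1}|)\,V_{t+1}(\mathbf x_{t+1})\mid\mathbf x_t\}\le\tfrac12V_t(\mathbf x_t)+C_1.\tag{7}$$

*Two copies of the chain, started from $\mathbf x_s$ and $\mathbf x'_s$, can be coupled so that they remain equal after meeting and*

$$\mathbb E\bigl[\{V_t(\mathbf x_t)+V_t(\mathbf x'_t)\}\,\mathbb 1\{\mathbf x_t\ne\mathbf x'_t\}\bigr]\le C\gamma^{t-s}\{V_s(\mathbf x_s)+V_s(\mathbf x'_s)\}.\tag{8}$$

In particular, $\mathbb E(V_t\mid\mathbf x_s)\le CV_s$ for $s\le t$, and $\mathbb EV_t\le C$.

**Proof.** With $\gamma$ as in (6), let $V_t=\exp(U_t)$, where

$$U_t=\sqrt N\max_{t<u\le T}\gamma^{t+1-u}\,\|\Phi_{t+1,u}(q_{t+1})-\eta_u\|_2$$

and $U_T=U_{T+1}=0$. Then (7) is trivial for $t=T$. For $t<T$, put $\varphi(u)=g_{t+1}(u)m_{t+2}(u,\cdot)\in L^2(\mathrm dx)$, with $m_{T+1}=1$, and

$$\zeta=\sqrt N\,\Bigl\|\frac1N\sum_n\varphi(x_{t+1}^n)-\int q_{t+1}(u)\varphi(u)\,\mathrm du\Bigr\|_2.$$

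Since $\varphi(u)$ has integral $g_{t+1}(u)$, we have $\sqrt N|\hat g_{t+1}-\int q_{t+1}g_{t+1}|\le\zeta$. Hence also $\sqrt N\|q_{t+2}-\Phi_{t+2}(q_{t+1})\|_2\le C\zeta$. By (6) and the triangle inequality,

$$U_{t+1}\le\gamma U_t+C\zeta,\qquad\sqrt N|\xi_{t+1}|\le C(U_t+\zeta).$$

Given $\mathbf x_t$, all but at most two of the particles at time $t+1$ are independent with density $q_{t+1}$. A second-moment computation gives $\mathbb E(\zeta\mid\mathbf x_t)\le C$. Changing one particle changes $\zeta$ by at most $C/\sqrt N$, so the bounded-differences inequality gives $\mathbb E\{\exp(a\zeta)\mid\mathbf x_t\}\le\exp(Ca+Ca^2)$ for $a>0$. For $c$ small enough, the left side of (7) is therefore at most $CV_t^{(1+\gamma)/2}\le V_t/2+C_1$.

For (8), we adapt the argument of Hairer and Mattingly (2011). Couple each transition maximally, and let $S=V_t(\mathbf x_t)+V_t(\mathbf x'_t)$.

If $S<8C_1$, then $N\|q_{t+1}-q'_{t+1}\|_2^2\le C$. As $q'_{t+1}\ge\varepsilon$, the Kullback–Leibler divergence between the two transitions is then bounded. By the Bretagnolle–Huber inequality, ${\rm TV}\le1-\exp(-{\rm KL})/2$, the copies meet at the next step with probability at least a constant $\alpha_0>0$.

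Set $\tau=\alpha_0/(2C_1)$ and $d_t=(2+\tau S)\mathbb 1\{\mathbf x_t\ne\mathbf x'_t\}$. By (7), the conditional expectation of $d_{t+1}$ is at most $2-\alpha_0+\tau S/2$ if $S<8C_1$, and at most $2+3\tau S/4$ if $S\ge8C_1$. It is zero if the copies have met. In every case it is at most $\gamma d_t$ for a constant $\gamma<1$. Iterating gives (8). ∎

### B.2 Transfer operators

Freeze $x$ and $y$, with $b^0=\mathbf 1$ and $b^1=\mathbf 2$. Let $H_t$ be the graph of the collisions at time $t$. Let $G_t$ be the union of the graphs $H_u$ over the times $u\ge t$ in the block containing $t$.

Given the particles, the states $\sigma_t=(b_t^2,\dots,b_t^{2k},G_t)$ form a Markov chain backwards in time. Its step from $t+1$ to $t$ depends on the particles only through $(\mathbf x_t,\mathbf x_{t+1})$. It draws the indices and the cut, and sets $G_t=H_t$ if there is a cut and $G_t=G_{t+1}\cup H_t$ otherwise. At times $0$ and $T+1$ there is a single state, whose graph has no edge. By convention, there are always cuts at $0$ and $T$.

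Let $\mathcal K_t(z)$ be the transition matrix of this step, with the contribution of a cut multiplied by $w_{G_{t+1}}(z)$. Let $\bar{\mathcal K}_t$ be the Markov matrix obtained by omitting this factor and replacing $H_t$ by the graph with no edge.

Let $0<\delta\le\min(c,1)$, to be chosen below; until then, the constants do not depend on $\delta$. Assume that $\delta\sqrt N\ge4k$ and $|z|\le\delta\sqrt N$. For a row vector $p$ indexed by the states, set

$$|p|_\lambda=\sum_\sigma\lambda^{\operatorname{rk}G(\sigma)}|p(\sigma)|,\qquad\lambda=\delta N\ge1.$$

By (5), all the rows of $\bar{\mathcal K}_t$ dominate $\alpha=\varepsilon^{8k+2}$ times a common probability vector, namely that of a cut with indices drawn from $W_t$. Moreover, $\bar{\mathcal K}_t$ never increases the rank. Hence

$$|p\bar{\mathcal K}_t|_\lambda\le|p|_\lambda,\qquad\text{and}\qquad|p\bar{\mathcal K}_t|_\lambda\le(1-\alpha)|p|_\lambda\ \text{ if }\sum_\sigma p(\sigma)=0.\tag{9}$$

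Since $(1+|z|)^2\le4\delta\lambda$, Lemma 1 gives $|w_G(z)-1|\le C\delta\lambda^{\operatorname{rk}G}$. The rank of $H_t$ is the number of labels whose index repeats that of a smaller label. By (5), whatever the state at time $t+1$, this rank is at least $j$ with probability at most $CN^{-j}$. Thus $\lambda^{\operatorname{rk}H_t}\mathbb 1\{\operatorname{rk}H_t\ge1\}$ has conditional expectation at most $C\delta$. Splitting according to whether $H_t$ has an edge, and using $\operatorname{rk}(G\cup H)\le\operatorname{rk}G+\operatorname{rk}H$, we obtain

$$|p\{\mathcal K_t(z)-\bar{\mathcal K}_t\}|_\lambda\le C\delta\,|p|_\lambda.\tag{10}$$

Let $E_t$ be the space of bounded measurable functions of $\mathbf x_t$ whose values are complex row vectors indexed by the states, with the norm

$$\|f\|=\sup_{\mathbf x_t}\frac{|f(\mathbf x_t)|_\lambda}{V_t(\mathbf x_t)}.$$

Thus $E_0=E_{T+1}=\mathbb C$. For $0\le t\le T$, define operators from $E_{t+1}$ to $E_t$ by

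$$A_t(z)f=\mathbb E\{\exp(z\xi_{t+1})f(\mathbf x_{t+1})\mathcal K_t(z)\mid\mathbf x_t\},\qquad\bar A_tf=\mathbb E\{f(\mathbf x_{t+1})\bar{\mathcal K}_t\mid\mathbf x_t\}.$$

Write $A_{s:t}=A_s\cdots A_{t-1}$, and likewise for $\bar A$. Each block receives its weight at the cut which precedes it, so

$$F_{x,y}(z)=A_{0:T+1}(z)1.$$

By convexity, $|\exp(z\xi)-1|\le(\delta/c)\exp(c\sqrt N|\xi|)$. Together with (7), (9) and (10), this gives

$$\|A_t(z)-\bar A_t\|\le C\delta.\tag{11}$$

Let $\ell_tf=\mathbb E_{x,y}\sum_\sigma f(\mathbf x_t)(\sigma)$. Then $\ell_t\bar A_t=\ell_{t+1}$, $\|\ell_t\|\le C$ and $\|\bar A_{s:t}\|\le C$. Furthermore, there is a constant $\gamma_0<1$ such that

$$\|\bar A_{s:t}f\|\le C\gamma_0^{t-s}\|f\|\qquad\text{whenever }\ell_tf=0.\tag{12}$$

To prove (12), let $u=\lfloor(s+t)/2\rfloor$. The sum of the entries of $\bar A_{u:t}f$ is $\mathbb E\{\sum_\sigma f(\mathbf x_t)(\sigma)\mid\mathbf x_u\}$. By (8), its modulus is at most $C\gamma^{t-u}\|f\|V_u$. Place this mass on a fixed state whose graph has no edge. This splits $\bar A_{u:t}f$ into a term of norm at most $C\gamma^{t-u}\|f\|$ and a term of norm at most $C\|f\|$ whose entries sum to zero everywhere. By (9), $\bar A_{s:u}$ multiplies the norm of the second term by at most $C(1-\alpha)^{u-s}$, and (12) follows.

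**Proof of Lemma 4.** Let $e_t=\bar A_{t:T+1}1$, so that $\ell_te_t=1$ and $\bar A_te_{t+1}=e_t$. On $E_t$, define

$$[f]=\max_{0\le s\le t}\gamma_0^{s-t}\,\|\bar A_{s:t}(f-e_t\ell_tf)\|,\qquad\|f\|_*=|\ell_tf|+[f].$$

By (12), the norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent with uniform constants. By construction, $[\bar A_tf]\le\gamma_0[f]$. By (11), $\|A_t(z)-\bar A_t\|_*\le\theta$, where $\theta=C\delta$. We now fix $\delta$ so small that

$$\gamma_1:=\gamma_0+3\theta<1-2\theta.$$

Let $f_t=A_{t:T+1}(z)1$ and $c_t=\ell_tf_t$, so that $c_{T+1}=1$ and $[f_{T+1}]=0$. If $[f_{t+1}]\le|c_{t+1}|$, then

$$|c_t-c_{t+1}|\le2\theta|c_{t+1}|,\qquad[f_t]\le(\gamma_0+2\theta)|c_{t+1}|\le|c_t|.\tag{13}$$

By backward induction, (13) holds for all $t$, and no $c_t$ vanishes. Hence

$$F_{x,y}(z)=c_0=\prod_{t=0}^T\frac{c_t}{c_{t+1}}.$$

Each ratio is analytic in $z$, real for real $z$, and within $2\theta<1/2$ of one. The sum of their principal logarithms has the required properties. ∎

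We record two consequences of this proof. Let $\hat f_t=f_t/c_t$ and $R_tf=f-\hat f_t\,\ell_tf$. Then

$$\|A_{s:t}(z)\|\le C(1+\theta)^{t-s},\qquad\|R_sA_{s:t}(z)\|\le C\gamma_1^{t-s}.\tag{14}$$

The first bound holds because $\|A_t(z)\|_*\le1+\theta$. For the second, $R_t$ maps into $\ker\ell_t$ and $\|R_t\|_*\le3$. Since $A_t(z)\hat f_{t+1}$ is a multiple of $\hat f_t$, we have $R_tA_t(z)=R_tA_t(z)R_{t+1}$. On $\ker\ell_{t+1}$, this operator equals $\bar A_t+R_t\{A_t(z)-\bar A_t\}$, whose $*$-norm there is at most $\gamma_1$. Iterating proves (14).

### B.3 Proof of Theorem 2

*Step 1: proof of (i).* Generate the cuts by comparing each $\kappa_u$ with an independent uniform variable. Let $\bar I$ be the block containing $t$ when we keep only the cuts whose uniform variable is below $\varepsilon^{4k+2}$. By (5), $\bar I$ contains the actual block $I$ of $t$. It is independent of the paths, and its length has geometric tails.

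The event $l_t=b_t^0$ requires $\operatorname{rk}G_I\ge k$. At least $k$ of the $2k|\bar I|$ index draws in $\bar I$ must then repeat the index of a smaller label. Each draw does so with probability at most $C/N$, given the previous draws. The event therefore has probability at most $CN^{-k}\,\mathbb E|\bar I|^k\le CN^{-k}$.

In Steps 2 to 4, the references $x$ and $x'$ differ only at time $t$. For an integer $L\ge1$, let $s=\max(t-L,0)$ and $v=\min(t+L,T+1)$.

*Step 2: the operators in a window.* Fix $y$, and let primes refer to $(x',y)$. The spaces $E_u$ are unchanged, and $A'_u=A_u$ except for $u=t-1$. We show that $\rho=F_{x',y}(-1)/F_{x,y}(-1)$ satisfies

$$|\rho-1|\le CN^{-k},\qquad\|A'_{s:v}(-1)-\rho A_{s:v}(-1)\|\le C\gamma^L.\tag{15}$$

Let $|z|<\delta\sqrt N$. For $u<t$, put $f'_u=A'_{u:T+1}(z)1$ and $\rho_u=\ell_u(f'_u)/c_u$. We have $f'_u=A_{u:t-1}(z)f'_{t-1}$ and $\|f'_{t-1}\|\le C|c_t|$. By (14),

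$$f'_u=\rho_uf_u+R_uf'_u,\qquad\|R_uf'_u\|\le C\gamma_1^{t-u}|c_t|.$$

Applying $\ell_{u-1}A_{u-1}(z)$ gives $|\rho_{u-1}-\rho_u|\le C\gamma_1^{t-u}|c_t/c_u|$. By (13), this bound is multiplied by at most $\gamma_1/(1-2\theta)<1$ each time $u$ decreases by one. Summing, we obtain

$$|\rho_0-\rho_u|\le C\gamma_1^{t-u}|c_t/c_u|.\tag{16}$$

With $u=t-1$, (16) shows that $\rho_0=F_{x',y}(z)/F_{x,y}(z)$ is bounded by $C$ on the disc. It is analytic, and it equals one at $z=0,\dots,2k-1$ by Lemma 3. Inequality (4), applied to $\rho_0-1$, gives the first bound in (15).

Now let $z=-1$. With $u=s$, (16) gives

$$\|(A'_{s:t}-\rho A_{s:t})\hat f_t\|=\frac{\|f'_s-\rho f_s\|}{|c_t|}\le C\gamma_1^L,$$

where the left side vanishes if $s=0$. Also $A_{t:v}=\hat f_t\,\ell_tA_{t:v}+R_tA_{t:v}$. The last term vanishes if $v=T+1$, and otherwise has norm at most $C\gamma_1^L$. Products of at most $L$ of the operators have norm at most $C(1+\theta)^L$. The second bound in (15) follows with $\gamma=\gamma_1(1+\theta)<1$.

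*Step 3: the effect of one reference state.* We prove that

$$\|P_k(x,\cdot)-P_k(x',\cdot)\|_{\rm TV}\le C(\log N)/N^k.\tag{17}$$

Let $D=[s,v]\cap[T]$. Let $\nu_x$ be the law of the output from $x$, restricted to the event that $l_u\ne1$ for all $u\in D$. By Step 1, this restriction removes a mass of at most $CL/N^k$.

By Lemma 2(iii) and the symmetry between the non-reference particles, $\nu_x$ is $(N-1)^{|D|}$ times the law of $y=\mathbf x^{b^1}$, restricted to $\{b_u^1=2\text{ for }u\in D\}$ and weighted by $\prod_Iw_{G_I}(-1)$. For $s\le u<v$, the sampling density of $y_{u+1}$ and the probability of the backward step of $b^1$ combine into

$$q_{u+1}(y_{u+1})B_u(2\mid2)=\frac{\exp(-\xi_u)}N\,\chi_u,\qquad\chi_u=\frac{g_u(y_u)m_{u+1}(y_u,y_{u+1})}{\bar g_u}.$$

For $u=T$, the left side is read as $W_T^2$, with $m_{T+1}=1$. For $u=0$, the whole factor is $\chi_0=m_1(y_1)$.

Split the forward chain of the particles and the backward chain of the indices at the times $s$ and $v$. Writing $A^{\sigma\sigma'}(\mathbf x_s,\mathrm d\mathbf x_v)$ for the matrix entries of $A_{s:v}(-1)$, we get

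$$\nu_x(\mathrm dy)=a_N\sum_{\sigma,\sigma'}\int_{\mathbf x_s,\mathbf x_v}\Lambda_\sigma(\mathrm d\mathbf x_s,\mathrm dy_{1:s})\Bigl(\prod_{u=s}^{v-1}\chi_u\Bigr)\mathrm dy_{s+1:v}\;A^{\sigma\sigma'}(\mathbf x_s,\mathrm d\mathbf x_v)\exp(\xi_v-\xi_s)\,\Gamma_{\sigma'}(\mathbf x_v,\mathrm dy_{v+1:T}).\tag{18}$$

Here $a_N\le N$ is a constant, and coordinates outside $[T]$ are omitted. The two outer factors are as follows.

- $\Gamma_{\sigma'}(\mathbf x_v,\cdot)$ is the law of $y_{v+1:T}$ given $\mathbf x_v$, restricted to $\{b_v^1=2,\sigma_v=\sigma'\}$. It carries the weights of the blocks which start after $v$.
- $\Lambda_\sigma$ is the law of $(\mathbf x_s,y_{1:s})$ when the backward chain is restarted at time $s$ from $b_s^1=2$ and $\sigma_s=\sigma$. It carries the weights of the blocks which start at or before $s$.

Only the factor $A^{\sigma\sigma'}$ in (18) depends on $x_t$.

All block weights are nonnegative and at most $2k$. By Lemma 2(ii) and $\sum_r\Theta_G(0,r)=1$, the weights of the blocks lying entirely after $v$, or entirely before $s$, average to one. Thus $\Gamma_{\sigma'}$ has mass at most one, and $\int V_s\,\mathrm d\Lambda_\sigma\le2k\,\mathbb EV_s\le C$.

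We also have $\int\prod_u\chi_u\,\mathrm dy_{s+1:v}\le\varepsilon^{-4}$. For $s=0$ this integral equals one. For $s\ge1$ it is a function of $y_s$ with mean one under $\eta_s$, whose values differ by a factor of at most $\varepsilon^{-4}$.

The operator $A_{s:v}(-1)$ depends on $y$ only through $y_{s+1:v}$. We apply (15) with the other coordinates of $y$ set to fixed values, so that $\rho$ is a function of $y_{s+1:v}$. Test (15) on functions bounded by one and supported on a single state, which have norm at most $N^{2k}$. This shows that each entry of $A'_{s:v}(-1)-\rho A_{s:v}(-1)$ is a signed kernel of total variation at most $CN^{2k}\gamma^LV_s(\mathbf x_s)$.

There are at most $CN^{4k-2}$ entries, and $\xi_s$ and $\xi_v$ are bounded. By (18), the signed measure $\nu_{x'}-\rho\,\nu_x$ therefore has total variation at most $CN^{6k}\gamma^L$. Altogether, the left side of (17) is at most

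$$C\bigl(LN^{-k}+N^{-k}+N^{6k}\gamma^L\bigr).$$

Taking $L=\lceil7k\log N/\log(1/\gamma)\rceil$ proves (17).

*Step 4: distant states.* Let $\Delta_d$ be the total variation distance between the marginals of $P_k(x,\cdot)$ and $P_k(x',\cdot)$ on the times $u$ with $|u-t|\ge d$. We show that $\Delta_d\le C\gamma^d$ by coupling the two runs.

Take the particles to be equal before time $t$, and couple them after time $t$ as in Lemma 5. They agree from time $t+\lceil d/2\rceil$ onwards, except with probability $C\gamma^d$. From time $T$ down to their meeting time, use the same backward draws and cuts. By (5), there is a cut in $[t+\lceil d/2\rceil,t+d)$ except with probability $C\gamma^d$, unless $t+d>T$, in which case no time on this side is concerned. The blocks after such a cut are common to both runs.

At each backward step to a time $u<t$, both runs have probability at least $\alpha$ of making a cut at $u$ with indices drawn from their common weights $W_u$, again by (5). Couple these events, and run the two backward passes identically after the first one. If $t-d\ge1$, it occurs at some $u\ge t-d$ except with probability $(1-\alpha)^d$. The blocks before that cut are common to both runs.

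Selecting the same label on every common block gives $\Delta_d\le C\gamma^d$.

*Step 5: conclusion.* By (17) and Step 4,

$$\sum_{d\ge0}\Delta_d\le\sum_{d\ge0}C\min\Bigl(\frac{\log N}{N^k},\gamma^d\Bigr)\le\frac{C(\log N)^2}{N^k}.$$

For a bounded function $h$ of the trajectory, let $\operatorname{Lip}h$ be the supremum of the changes in $h$ caused by changing one coordinate. Let $h_d(y)$ be the value of $h$ after replacing $y_u$ by $x_u$ for all $|u-t|<d$. Then $h_0=h$ and $h_T$ is constant. The difference $h_d-h_{d+1}$ is bounded by $2\operatorname{Lip}h$ and depends only on the times with $|u-t|\ge d$. Therefore

$$|P_kh(x)-P_kh(x')|\le4\operatorname{Lip}h\sum_d\Delta_d\le\beta_N\operatorname{Lip}h.$$

Since $t$ was arbitrary, $\operatorname{Lip}(P_k^nh)\le\beta_N^n\operatorname{Lip}h$. For an indicator function $h$, the oscillation of $P_k^nh$ is thus at most $T\beta_N^n$. The invariance of $\pi$ gives (ii).

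By (ii) and reversibility, the spectral measure of every bounded centred function is supported in $[-\beta_N,\beta_N]$. These functions are dense among the centred functions of $L^2(\pi)$, which gives (iii). ∎
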